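# The $L_1$ error of the Grenander estimator for grouped data: a threshold at $n^{4/9}$ cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

Groeneboom, Hooghiemstra and Lopuhaä (1999) proved a central limit theorem for the $L_1$ error of the Grenander estimator of a smooth positive density on $[0,1]$ whose derivative is negative and bounded away from zero. We ask how coarsely the $n$ observations can be grouped before this theorem fails. For smoothly spaced partitions into $m$ cells, with $m/n^{1/3}\to\infty$, it remains true if and only if $m/n^{4/9}\to\infty$, and we compute the bias that appears otherwise. The exponent comes from an expansion of Chernoff's distribution. If Brownian motion with parabolic drift is observed on a randomly shifted grid of small mesh $\delta$, the law of the location of its maximum is dilated, up to $o(\delta^2)$, by the factor $1+\kappa\delta^{3/2}$, where $\kappa=\zeta(3/2)/(6\pi\sqrt{2\pi})$.

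AMS *Subject classifications.* Primary 62E20, 62G07; Secondary 60G50, 60J65.

*Key words and phrases.* Chernoff's distribution, corrected diffusion approximation, grouped data, $L_1$-norm, monotone density, Riemann zeta function.

## 1 Introduction

Consider a sample of size $n$ from a decreasing density $f$ on $[0,1]$, with distribution function $F$ and empirical distribution function $F_n$. The Grenander estimator $\hat f_n$ is the left slope of the least concave majorant of $F_n$. Suppose that only the counts in cells with endpoints $0=t_0<\dots<t_m=1$ are recorded. One then uses the left slope $\hat f_{n,m}$ of the least concave majorant of the points $(t_j,F_n(t_j))$. This is the isotonized histogram, and also the Grenander estimator of the data rounded up to the next $t_j$.

Let $W$ be standard two-sided Brownian motion, and put

$$V(c)=\operatorname*{argmax}_{t\in\mathbb R}\{W(t)-(t-c)^2\},\qquad Z=V(0),$$

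where argmax means the largest maximizer. The law of $Z$ is Chernoff's distribution, and we write $p$ for its density. Assume that $f$ is twice differentiable and that

(A1) $0<f(1)\le f(0)<\infty$;

(A2) $|f'|$ is bounded away from zero and infinity;

(A3) $f''$ is bounded.

Completing a program of Groeneboom (1985), Groeneboom, Hooghiemstra and Lopuhaä (1999), henceforth GHL, proved that then

$$n^{1/6}\{n^{1/3}\|\hat f_n-f\|_1-\mu\}\xrightarrow{d}\mathcal N(0,\sigma^2),\tag{1.1}$$

where $\mu=E|Z|\int_0^1|4ff'|^{1/3}\,dt$ and $\sigma^2=8\int_0^\infty\operatorname{cov}(|V(0)|,|V(c)-c|)\,dc$. Kulikov and Lopuhaä (2005) and Durot (2007) extended this to other norms and models.

Grouping has been studied at a fixed point. Zhang, Kim and Woodroofe (2001) treat decreasing densities, and Tang, Banerjee and Kosorok (2012) treat current status data on a grid. In this theory the critical number of cells is $n^{1/3}$, and on finer grids one sees Chernoff's distribution again. But (1.1) describes the error to a relative accuracy of $n^{-1/6}$, and may detect a grid that the pointwise limit ignores. So how many cells does (1.1) need?

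The available approximation arguments give little information. Linear interpolation across a cell changes $F_n$ by about $(nm)^{-1/2}$. The general theorem of Durot (2007) tolerates uniform errors of order $n^{-1+1/r}$ with $r>12$, so this route requires $m$ to grow faster than $n^{5/6}$.

We allow unequal cells, subject to the following condition.

(A4) $t_j=Q(j/m)$, where $Q$ is a fixed bijection of $[0,1]$ with a strictly positive Lipschitz derivative.

Put $q=Q'\circ Q^{-1}$, so that the cells near $t$ have width about $q(t)/m$. Equal cells correspond to $q\equiv1$. With $\zeta$ the Riemann zeta function, define

$$\kappa=-\frac{2\zeta(-1/2)}{3\sqrt{2\pi}}=\frac{\zeta(3/2)}{6\pi\sqrt{2\pi}}\approx0.0553,\qquad K=2^{-1/3}\kappa\,E|Z|\int_0^1|f'|^{4/3}f^{-1/6}q^{3/2}\,dt .$$

**Theorem 1.1** (MAIN THEOREM) *Assume (A1)–(A4), and let $m=m_n$ satisfy $\bar\delta_n=n^{1/3}/m\to0$. Then*

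$$\|\hat f_{n,m}-f\|_1-\|\hat f_n-f\|_1=Kn^{1/6}m^{-3/2}(1+\rho_n)+o_p(n^{-1/2}),\tag{1.2}$$

*where $\rho_n$ is nonrandom and $\rho_n=O(\bar\delta_n(\log1/\bar\delta_n)^C)$ for some constant $C$. Consequently, the statistic $S_n=n^{1/6}\{n^{1/3}\|\hat f_{n,m}-f\|_1-\mu\}$ behaves as follows.*

*(i) $S_n\xrightarrow{d}\mathcal N(0,\sigma^2)$ if and only if $m/n^{4/9}\to\infty$.*

*(ii) If $m/n^{4/9}\to\lambda\in(0,\infty)$, then $S_n\xrightarrow{d}\mathcal N(K\lambda^{-3/2},\sigma^2)$. If $m/n^{4/9}\to0$, then $S_n\to+\infty$ in probability.*

*(iii) If $m\ge n^{2/5+\gamma}$ for some $\gamma>0$, then $S_n-Kn^{2/3}m^{-3/2}\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

The exponent is not the one that first suggests itself. On the local scale $n^{-1/3}$ the grid has mesh $\delta\asymp n^{1/3}/m$. Such a grid lowers a Brownian maximum by an amount of order $\delta^{1/2}$, see Asmussen, Glynn and Pitman (1995), and an effect of that size would put the threshold at $n^{2/3}$. Sheppard's correction for grouping has order $\delta^2$, which would put it at $n^{5/12}$. The next theorem shows that the terms of order $\delta^{1/2}$, $\delta$ and $\delta^2$ are all absent.

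Let $\Theta$ be uniform on $(0,1)$ and independent of $W$. Let $Z_\delta$ be the location of the maximum of $W(t)-t^2$ over $t\in\delta(\Theta+\mathbb Z)$.

**Theorem 1.2** *The variable $Z_\delta$ has a symmetric density $p_\delta$. For each $k\ge0$ there is a constant $C$ such that, as $\delta\downarrow0$,*

$$\sup_{t\in\mathbb R}\,(1+|t|)^k\left|p_\delta(t)-p(t)+\kappa\delta^{3/2}(tp(t))'\right|=O\big(\delta^{5/2}(\log1/\delta)^C\big).$$

To this order, $p_\delta$ is the density of $(1+\kappa\delta^{3/2})Z$. In particular, the total variation distance between $Z_\delta$ and $Z$ has exact order $\delta^{3/2}$, and

$$E|Z_\delta|=(1+\kappa\delta^{3/2})E|Z|+O\big(\delta^{5/2}(\log1/\delta)^C\big).\tag{1.3}$$

Theorem 1.2 belongs to the theory of corrected diffusion approximations. Chernoff (1965) found that discrete observation acts, to first order, as a shift of the boundary by $-\zeta(1/2)\sqrt{\delta/2\pi}$; see also Siegmund (1979). For a straight boundary, Chang and Peres (1997) obtained a complete series, and we use their formula to identify our constants. Boundary layer expansions of the kind used below appear formally in Howison and Steinberg (2007). Dieker and Lagos (2017) give weak limits for the discretization error in the location of a Brownian extremum. For the parabola, Tang, Banerjee and Kosorok (2012) prove that their discrete limit law tends weakly to Chernoff's distribution. We know of no earlier expansion for that convergence.

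In Section 2 we construct four functions that describe a Gaussian random walk near an absorbing barrier. In Section 3 they are used to correct the solution of Chernoff's heat equation, which proves Theorem 1.2. The key point is that the density is a product of two one-sided probabilities, and the familiar boundary shift cancels in this product.

In Section 4 both $L_1$ errors are written as sums over blocks of functionals of one Brownian motion, using the inverse process and the Hungarian embedding as in GHL. An elementary inequality for convex functions takes the place of their estimate for jump probabilities. In Section 5 we show that the difference of the two sums is asymptotically nonrandom. Throughout, $C$ and $c_1$ denote positive constants that may change from line to line.

## 2 Random walk near a barrier

In this section we solve some equations for the Gaussian random walk killed on leaving $(0,\infty)$. Let $\phi$ be the standard normal density, and let

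$$T\psi(z)=\int_0^\infty\phi(z'-z)\psi(z')\,dz',\qquad z\ge0 .$$

We write $\psi\simeq P$ if $\psi$ is measurable and $|\psi(z)-P(z)|\le Ce^{-c_1z}$ on $[0,\infty)$. If $P$ is a polynomial and $\psi\simeq P$, then $T\psi\simeq\phi*P$.

**Lemma 2.1** *Let $0<\rho\le1$. Let $(Y_j)$ start at a point $Y_0\ge0$ and have independent $\mathcal N(\mu_j,1)$ increments, with $|\mu_j|\le\rho/4$. Put $\nu=\inf\{j\ge1:Y_j\le0\}$. Then*

$$E\sum_{0\le j<\nu}e^{-\rho Y_j}\le C\rho^{-2},$$

*where $C$ is an absolute constant.*

**Proof:** If $Y$ is normal with variance one, its conditional law given $Y\le0$ increases stochastically with the mean. So there is an absolute constant $C_0\ge1$ such that $E(e^{-\rho Y}\mid Y\le0)\le C_0$ whenever $EY\ge-1$. Put $\Phi(z)=C_0-e^{-\rho z}$. For $z\ge0$ and $Y\sim\mathcal N(z+\mu_j,1)$ we get

$$E[\Phi(Y);Y>0]\le E\Phi(Y)=C_0-e^{-\rho z}e^{\rho^2/2-\rho\mu_j}\le\Phi(z)-\tfrac14\rho^2e^{-\rho z}.$$

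Sum over the steps, and use that $0\le\Phi\le C_0$ on $[0,\infty)$. □

**Lemma 2.2** *Let $P$ be a polynomial and let $\psi\simeq\phi*P-P$. Then there are a constant $b$ and a function $\Psi\simeq P+b$ such that $(T-I)\Psi=\psi$ on $[0,\infty)$.*

**Proof:** The function $s=(T-I)P-\psi$ is $O(e^{-\rho z})$ for some $\rho\in(0,1]$. By Lemma 2.1, $G=\sum_{j\ge0}T^js$ is bounded, and $G=s+TG$. Thus $\Psi=P+G$ solves the equation, and it remains to show that $G\simeq b$.

Extend $G$ by zero to the negative half line, and put $r=G-\phi*G$. Then $r=s$ on $[0,\infty)$, and $r$ has a Gaussian tail at $-\infty$. Hence $\hat r(\lambda)=\int e^{-\lambda z}r(z)\,dz$ is analytic and bounded on the strip $|\operatorname{Re}\lambda|\le\rho/2$. For $0<\operatorname{Re}\lambda\le\rho/2$, the transform of $\phi*G$ is

$$\frac{e^{\lambda^2/2}\,\hat r(\lambda)}{1-e^{\lambda^2/2}} .$$

In the strip, this function has Gaussian decay in $\operatorname{Im}\lambda$, and its only singularity is a pole of order at most two at the origin. Moving the contour of inversion to $\operatorname{Re}\lambda=-\rho/2$ gives $\phi*G(z)=b+b'z+O(e^{-\rho z/2})$. Since $G$ is bounded, $b'=0$. □

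Lemma 2.2 with $P(z)=z$ gives a constant $\beta$ and a solution $\psi_0\simeq z+\beta$ of $T\psi_0=\psi_0$. In this section and the next, $x$ stands for $z+\beta$. The operator $P\mapsto\phi*P-P$ sends $x^2,x^3,x^4,x^5$ to $1,\ 3x,\ 6x^2+3,\ 10x^3+15x$. Three more applications of the lemma therefore give constants $b_1,b_2,b_3$ and functions satisfying

$$\begin{aligned}
(T-I)\psi_0&=0, &\psi_0&\simeq x,\\
(T-I)\psi_1&=\psi_0, &\psi_1&\simeq x^3/3+b_1,\\
(T-I)\psi_2&=x\psi_0+T(x\psi_0),\quad &\psi_2&\simeq x^4/3+b_2,\\
(T-I)\psi_3&=\psi_1+\psi_0/2, &\psi_3&\simeq x^5/30+b_1x^2+b_3 .
\end{aligned}\tag{2.1}$$

Let $\chi_j$ be the difference between $\psi_j$ and its polynomial, so that $\chi_j\simeq0$.

To find the constants we use the formula of Chang and Peres (1997), in the form of Theorem 1 in Janssen and van Leeuwaarden (2007). If $Y_0=0$ and all $\mu_j$ equal $\theta\in(0,2\sqrt\pi)$, then

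$$P\{\nu=\infty\}=\sqrt2\,\theta\exp\left\{\frac{\theta}{\sqrt{2\pi}}\sum_{r\ge0}\frac{\zeta(1/2-r)}{r!\,(2r+1)}\Big(-\frac{\theta^2}2\Big)^r\right\}.\tag{2.2}$$

**Lemma 2.3** *We have*

$$\beta=-\frac{\zeta(1/2)}{\sqrt{2\pi}}>0,\qquad b_1=-\frac\kappa2,\qquad\psi_0(0)=\frac1{\sqrt2},\qquad\psi_1(0)=\psi_3(0)=0 .$$

**Proof:** Let $\theta\downarrow0$ and $L=\log(1/\theta)$. Put $B=b_1\theta^3/2+b_3\theta^5/4$ and

$$J(z)=\sinh\theta x+B\cosh\theta x+\theta\chi_0+\tfrac12\theta^3\chi_1+\tfrac14\theta^5\chi_3 .$$

For $z\le2L^2$, Taylor expansion gives

$$J=\theta\psi_0+\tfrac12\theta^3\psi_1+\tfrac14\theta^5\psi_3+O(\theta^7L^C).$$

By (2.1) it follows that $e^{-\theta^2/2}TJ-J=O(\theta^7L^C)$ for $z\le L^2$. Steps to $z'>2L^2$ contribute only $O(e^{-c_1L^4})$ here. For $z>L^2$ the same difference is $O(e^{-c_1z})$, because convolution with $\phi$ multiplies both hyperbolic functions by $e^{\theta^2/2}$.

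The function $H=e^{-\theta x}J$ is bounded and tends to $(1+B)/2$ at infinity. For $Y\sim\mathcal N(z+\theta,1)$ and all $z\ge0$,

$$E[H(Y);Y>0]-H(z)=e^{-\theta x}\big(e^{-\theta^2/2}TJ-J\big)(z)=O(\theta^7L^Ce^{-z/L^2}).$$

Sum this along the walk, using Lemma 2.1 with $\rho=L^{-2}$. Since $Y_j\to\infty$, we obtain

$$\tfrac12(1+B)P\{\nu=\infty\}=e^{-\beta\theta}\left\{\theta\psi_0(0)+\tfrac12\theta^3\psi_1(0)+\tfrac14\theta^5\psi_3(0)\right\}+O(\theta^7L^C).$$

Comparison with (2.2) first gives $\psi_0(0)=1/\sqrt2$. Now divide by $\theta$ and take logarithms. The exponent in (2.2) is odd in $\theta$. The coefficients of $\theta,\theta^2,\theta^3,\theta^4$ give, in this order, the value of $\beta$, $\psi_1(0)=0$, $b_1/2=\zeta(-1/2)/(6\sqrt{2\pi})$ and $\psi_3(0)=0$. □

## 3 Chernoff's distribution on a grid

In this section we prove Theorem 1.2. We write $\varepsilon=\delta^{1/2}$ and $L=\log(1/\varepsilon)$, and $\tilde O(\cdot)$ means a bound up to a factor $CL^C$. Define

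$$h_\delta(t)=P\{W(j\delta)<2tj\delta+(j\delta)^2\text{ for all }j\ge1\}.$$

The point $t$ maximizes $W(s)-s^2$ over $t+\delta\mathbb Z$ when it beats the grid points on its right and those on its left. These events are independent, with probabilities $h_\delta(t)$ and $h_\delta(-t)$. Averaging over $\Theta$ gives

$$p_\delta(t)=\delta^{-1}h_\delta(t)h_\delta(-t).\tag{3.1}$$

For $t\ge1$ and $\delta\le1/2$, the condition for a single $j$ with $t/2\le j\delta\le t$ shows that

$$h_\delta(-t)\le e^{-t^3/4}.\tag{3.2}$$

The continuous counterpart of $h_\delta$ is obtained from

$$u(t,y)=P\{W(s)<y+2ts+s^2\text{ for all }s\ge0\},\qquad y\ge0 .$$

This function is continuous, vanishes at $y=0$, and satisfies

$$u_t+2tu_y+\tfrac12u_{yy}=0,\qquad y>0.\tag{3.3}$$

Chernoff (1964) showed that $p(t)=\frac12h(t)h(-t)$, where $h(t)=u_y(t,0)$.

**Lemma 3.1** *The function $u$ is smooth on $\mathbb R\times[0,\infty)$. Each of its derivatives is bounded by a polynomial in $|t|$, uniformly in $y$. For $t,y\ge2$, the function $1-u$ and each of its derivatives are $O(t^Ce^{-ty})$. As $t\to\infty$, both $h(-t)$ and $h'(-t)$ are $O(e^{-c_1t^3})$.*

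**Proof:** Apply the interior and boundary Schauder estimates (Ladyženskaja, Solonnikov and Ural'ceva (1968), Chapter IV) on parabolic cylinders of radius $(1+|t|)^{-1}$. After rescaling to unit size, the coefficients of (3.3) and their derivatives are uniformly bounded. So each derivative is at most a power of $1+|t|$ times the supremum of the solution over the cylinder.

The three assertions follow from three bounds on this supremum. First, $u\le1$. Second, $1-u(t,y)\le e^{-4ty}$ for $t\ge0$. Third, $u(-t,y)\le P\{W(t)<y-t^2\}\le Ce^{-c_1t^3}$ for $y\le2$ and $t>0$. □

**Lemma 3.2** *There is a constant $b_0$ such that, uniformly in $|t|\le L$,*

$$h_\delta(t)=\frac{\varepsilon e^{-2\beta\varepsilon t}}{\sqrt2}\Big\{h(t)+\varepsilon^3\big[(b_0-4b_1t^3)h(t)+2b_1th'(t)\big]-2b_2\varepsilon^4th(t)+\tilde O(\varepsilon^5)\Big\}.$$

**Proof:** We construct a function that is nearly a martingale for the killed walk. In Steps 1 and 2, $|t|\le3L$.

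*Step 1: the trial function.* Following Groeneboom (1989), we remove the drift. Put $\Gamma(t,y)=\exp(\frac23t^3-2ty)$ and $v=u/\Gamma$. Then (3.3) becomes

$$v_{yy}=4yv-2v_t.\tag{3.4}$$

Time derivatives of solutions of (3.4) are again solutions, and so is $w=v_y-2tv=u_y/\Gamma$. With $\alpha(t)=e^{-2t^3/3}h(t)$, the boundary values at $y=0$ are

$$v=0,\qquad v_y=\alpha,\qquad w=\alpha,\qquad w_y=-2t\alpha .$$

Consider the solution

$$v^\varepsilon=v-\varepsilon^3b_1w_t+\varepsilon^4b_2w+\varepsilon^5b_3w_{tt},$$

and put $B(t)=v^\varepsilon(t,0)$ and $A(t)=v^\varepsilon_y(t,0)$. Thus

$$A=\alpha+2\varepsilon^3b_1(t\alpha)'-2\varepsilon^4b_2t\alpha-2\varepsilon^5b_3(t\alpha)''.\tag{3.5}$$

Let $R$ denote any remainder of the form $e^{-2t^3/3}\tilde O(\varepsilon^6)$. By Lemma 3.1, each derivative of $v^\varepsilon$ is $e^{-2t^3/3}\tilde O(1)$ for $0\le y\le1/L$. In particular

$$B=-\varepsilon^3b_1A'+\varepsilon^4b_2A+\varepsilon^5b_3A''+R,$$

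and this relation may be differentiated in $t$. By (3.4), the $y$-derivatives of $v^\varepsilon$ of orders two to five at $y=0$ are

$$-2B',\qquad4B-2A',\qquad4B''+8A,\qquad4A''-32B' .$$

Hence, for $0\le z\le2L^2$ and $x=z+\beta$,

$$v^\varepsilon(t,\varepsilon x)=\varepsilon Ax-\varepsilon^3A'\Big(\frac{x^3}3+b_1\Big)+\varepsilon^4A\Big(\frac{x^4}3+b_2\Big)+\varepsilon^5A''\Big(\frac{x^5}{30}+b_1x^2+b_3\Big)+R .$$

These are the polynomials in (2.1). For all $z\ge0$, define

$$J(t,z)=v^\varepsilon(t,\varepsilon x)+\varepsilon A\chi_0-\varepsilon^3A'\chi_1+\varepsilon^4A\chi_2+\varepsilon^5A''\chi_3,\qquad H(t,z)=\Gamma(t,\varepsilon x)J(t,z).$$

Then

$$J=\varepsilon A\psi_0-\varepsilon^3A'\psi_1+\varepsilon^4A\psi_2+\varepsilon^5A''\psi_3+R,\qquad0\le z\le2L^2.\tag{3.6}$$

The function $u^\varepsilon=\Gamma v^\varepsilon$ solves (3.3). It equals $u$ plus a combination of derivatives of $u$ of positive order, with coefficients that are polynomials in $t$ and $y$, of degree at most two in $y$. Therefore, with $y=\varepsilon x$,

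$$H=\tilde O((1+y)^2),\qquad H(t,z)=u^\varepsilon(t,y)+O(e^{-c_1L^2})\quad\text{if }z\ge L^2/2.\tag{3.7}$$

*Step 2: one step of the walk.* Let $Y\sim\mathcal N(z+\varepsilon(2t+\delta),1)$, and put

$$r(t,z)=E[H(t+\delta,Y);Y>0]-H(t,z).$$

We claim that

$$r(t,z)=\tilde O(\varepsilon^6)\ \text{ if }z\le L^2,\qquad r(t,z)=O\big(e^{-c_1L^2}(1+y)^2\big)\ \text{ if }z>L^2.\tag{3.8}$$

Suppose first that $z>L^2$. The variable $\varepsilon(Y+\beta)$ is the value at $s=\delta$ of the process $y+2ts+s^2-W(s)$. Along this process $u^\varepsilon(t+s,\cdot)$ is a martingale, when stopped at the level $\varepsilon(L^2/2+\beta)$. That level is reached before time $\delta$ with probability $O(e^{-c_1L^4})$. So the second bound follows from (3.7) and the Cauchy–Schwarz inequality.

Now let $z\le L^2$. Completing the square gives, with $x'=z'+\beta$,

$$E[H(t+\delta,Y);Y>0]=\Gamma(t,\varepsilon x)\int_0^\infty\phi(z'-z)\,e^{\varepsilon^6/6-\varepsilon^3(x+x')}J(t+\varepsilon^2,z')\,dz' .$$

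By (3.7), the range $z'>2L^2$ is negligible. On the remaining range, insert (3.6), expand the exponential, and expand $A$ and its derivatives around $t$. We find

$$\begin{aligned}
\frac{r(t,z)}{\Gamma(t,\varepsilon x)}={}&\varepsilon A\,(T-I)\psi_0+\varepsilon^3A'\{T\psi_0-(T-I)\psi_1\}\\
&+\varepsilon^4A\{(T-I)\psi_2-xT\psi_0-T(x\psi_0)\}\\
&+\varepsilon^5A''\{\tfrac12T\psi_0-T\psi_1+(T-I)\psi_3\}+R .
\end{aligned}$$

All four coefficients vanish by (2.1). Since $\Gamma(t,\varepsilon x)R=\tilde O(\varepsilon^6)$, this proves (3.8).

*Step 3: summation.* Let $|t|\le L$, $s_j=t+j\delta$ and $Y_j=\varepsilon^{-1}\{s_j^2-t^2-W(j\delta)\}$. With $\nu$ as in Lemma 2.1, we have $h_\delta(t)=P\{\nu=\infty\}$.

Let $N$ be the first index with $s_N\ge2L$. Up to time $N$, the increments of $Y_j$ have means $O(\varepsilon L)$. Lemma 2.1 with $\rho=L^{-2}$ shows that the expected number of $j<\nu\wedge N$ with $Y_j\le L^2$ is $O(L^4)$. Also $N=\tilde O(\varepsilon^{-2})$, and $E(\varepsilon Y_j)^2=\tilde O(1)$ for $j\le N$. Summing (3.8) gives

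$$E[H(s_N,Y_N);\nu>N]=H(t,0)+\tilde O(\varepsilon^6).$$

Outside an event of probability $O(e^{-c_1L^3})$, we have $\varepsilon Y_N\ge L^2$. In that case $H(s_N,Y_N)=1+O(e^{-c_1L^2})$, by Lemma 3.1 and (3.7). Moreover, the conditional probability of surviving after time $N$ is then at least $u(s_N,\varepsilon Y_N)\ge1-e^{-L^3}$. Hence $h_\delta(t)=H(t,0)+\tilde O(\varepsilon^6)$.

By (3.6) and Lemma 2.3,

$$H(t,0)=e^{2t^3/3-2\beta\varepsilon t}A(t)\left\{\varepsilon/\sqrt2+\varepsilon^4\psi_2(0)\right\}+\tilde O(\varepsilon^6).$$

Finally, insert (3.5), and use that $e^{2t^3/3}(t\alpha)'=(1-2t^3)h+th'$. □

**Proof of Theorem 1.2:** Symmetry is clear from (3.1). Multiply the expansions of Lemma 3.2 at $t$ and $-t$. The exponential factors cancel, and so do the terms containing $t^3$ and the terms of order $\varepsilon^4$. What remains is

$$p_\delta(t)=p(t)+2\varepsilon^3\{b_0p(t)+b_1tp'(t)\}+\tilde O(\varepsilon^5),\qquad|t|\le L .$$

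For $|t|>L$, the functions $p_\delta$, $p$ and $tp'$ are all $O(\delta^{-1}e^{-c_1|t|^3})$, by (3.2) and Lemma 3.1. This is negligible, also after multiplication by $(1+|t|)^k$.

Since $p_\delta$ and $p$ both integrate to one and $\int tp'(t)\,dt=-1$, we must have $b_0=b_1$. The correction is therefore $2b_1\varepsilon^3(tp)'$, and $2b_1=-\kappa$ by Lemma 2.3. □

We shall also need some properties of the process

$$V^\delta(c)=\operatorname*{argmax}_{t\in\delta\mathbb Z}\{W(t)-(t-c)^2\},$$

which is nondecreasing and right continuous in $c$. We put $V^0=V$ and $Z_0=Z$.

**Lemma 3.3** *There is a $\delta_0>0$ such that the following holds uniformly in $0\le\delta\le\delta_0$.*

*(i) $P\{|V^\delta(c)-c|>r\}\le Ce^{-c_1r^3}$ for all $c$ and $r>0$.*

*(ii) For $r\ge1$, the expected number of distinct values of $V^\delta$ in $(-r,r)$ is at most $Cr$.*

*(iii) If $\ell>0$ is a multiple of $\delta$, or if $\delta=0$, then*

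$$E\int_0^\ell|V^\delta(c-\theta)-c|\,dc=\ell\{E|Z_\delta|+O(\theta^2)\}.$$

**Proof:** ad (i). Let $c^*$ be a grid point nearest to $c$. The event implies that $W(t)-W(c^*)\ge(t-c)^2-\delta_0^2$ for some $t$ with $|t-c|>r$. Split this range dyadically and use the reflection principle.

ad (ii). Let $\delta>0$. All grid points have the same probability of being a value of $V^\delta$. If $V^\delta(c)=0$ for some $c\in[i,i+1]$, then for all $j\ge1$,

$$W(j\delta)\le(j\delta)^2-2ij\delta\quad\text{and}\quad W(-j\delta)\le(j\delta)^2+2(i+1)j\delta .$$

So that probability is at most $\sum_{i\in\mathbb Z}h_\delta(-i)h_\delta(i+1)$. For $|t|\le L$, Lemma 3.2 gives $h_\delta(t)=\varepsilon\{h(t)/\sqrt2+\tilde O(\varepsilon)\}$. Together with Lemma 3.1 and (3.2), this bounds the sum by $C\delta$.

At each continuity point $c$ of $V$ the maximizer is unique, so that $V^\delta(c)\to V(c)$ as $\delta\downarrow0$. The case $\delta=0$ now follows from Fatou's lemma and right continuity.

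ad (iii). The variable $V^\delta(c)-c$ is distributed as the maximizer of $W(t)-t^2$ over $\delta\mathbb Z-c$. The left side therefore equals $\ell E|Z_\delta-\theta|$. By Theorem 1.2, the densities $p_\delta$ are symmetric and uniformly bounded. Hence $E|Z_\delta-\theta|-E|Z_\delta|=O(\theta^2)$. □

## 4 Brownian motion approximation

In this section we express both $L_1$ errors in terms of the processes $V^\delta$. From now on the assumptions of Theorem 1.1 are in force, $n$ is large, and $\tilde O(\cdot)$ means a bound up to a factor $C(\log n)^C$.

Let $\mathcal T_m=\{t_0,\dots,t_m\}$ and $\mathcal T_\infty=[0,1]$, and write $\hat f_{n,\infty}=\hat f_n$. For $M\in\{m,\infty\}$, define the inverse process

$$U_M(a)=\operatorname*{argmax}_{t\in\mathcal T_M}\{F_n(t)-at\}.$$

Let $g$ be the inverse of $f$, extended by $g=1$ below $f(1)$ and by $g=0$ above $f(0)$. Computing the area between two monotone graphs in two ways gives

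$$\|\hat f_{n,M}-f\|_1=\int_0^\infty|U_M(a)-g(a)|\,da.\tag{4.1}$$

By Komlós, Major and Tusnády (1975), we may assume that there are Brownian bridges $B_n$ such that, with probability tending to one,

$$\sup_t|F_n(t)-F(t)-n^{-1/2}B_n(F(t))|\le n^{-1}(\log n)^2.\tag{4.2}$$

Write $B_n(s)=W_n(s)-\xi_ns$, where $W_n$ is a Brownian motion and $\xi_n$ is standard normal. The function $\omega=((f\circ Q)\,Q')^{1/2}$ is Lipschitz and bounded away from zero. We can therefore write

$$W_n(F(Q(r)))=\int_0^r\omega\,d\tilde W_n$$

for a Brownian motion $\tilde W_n$, which we extend to $\mathbb R$.

Let $\Omega_n$ be the event that (4.2) holds, that $|\xi_n|\le\log n$, and that the increments of $W_n$ and $\tilde W_n$ between any $r,r'\in[0,1]$ are at most $C\{(|r-r'|\vee n^{-1/3})\log n\}^{1/2}$ in absolute value. For large $C$ we have $P(\Omega_n)\to1$. On $\Omega_n$,

$$|(F_n-F)(t)-(F_n-F)(s)|\le Cn^{-1/2}(|t-s|\vee n^{-1/3})^{1/2}\log n.\tag{4.3}$$

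**Lemma 4.1** *On $\Omega_n$, for $M\in\{m,\infty\}$, we have $\sup_{a>0}|U_M(a)-g(a)|\le n^{-1/3}\log n$. Moreover, the values $a\notin[f(1),f(0)]$ contribute $\tilde O(n^{-2/3})$ to (4.1).*

**Proof:** By (A2), the function $F(t)-at$ lies at least $c_1(t-g(a))^2$ below its value at $g(a)$. At a point of $\mathcal T_M$ nearest to $g(a)$ it lies at most $Cm^{-2}=o(n^{-2/3})$ below that value. Here we use that $g(a)$ is itself a grid point if $a\notin[f(1),f(0)]$. By (4.3), this nearest point beats every $t$ with $|t-g(a)|>n^{-1/3}\log n$. This proves the first assertion.

The function $a\mapsto\max_{\mathcal T_M}\{F_n(t)-at\}$ has derivative $-U_M(a)$ almost everywhere. Hence

$$\int_{f(0)}^\infty U_M(a)\,da=\max_{t\in\mathcal T_M}\{F_n(t)-f(0)t\}\le(F_n-F)(U_M(f(0))),$$

$$\int_0^{f(1)}(1-U_M(a))\,da=\max_{t\in\mathcal T_M}\{F_n(t)-1+f(1)(1-t)\}\le(F_n-F)(U_M(f(1))).$$

Both bounds are $\tilde O(n^{-2/3})$, by the first assertion and (4.3). □

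The next lemma converts a uniform approximation into an $L_1$ approximation of slopes.

**Lemma 4.2** *On a compact interval, let $\Lambda_1$ be convex and let $\Lambda_2$ be piecewise linear with $N$ pieces. Then*

$$\int|\Lambda_1'-\Lambda_2'|\le4N\sup|\Lambda_1-\Lambda_2| .$$

**Proof:** On each piece, $\Lambda_1-\Lambda_2$ is convex, and so consists of at most two monotone parts. □

We now form blocks of $j_n=\lceil mn^{-1/3}\rceil$ cells. Let $r_k=kj_n/m$ and $s_k=Q(r_k)$. We use only those $k$ for which $r_k$ is at distance at least $n^{-1/3}(\log n)^3$ from $0$ and $1$. There are $O(n^{1/3})$ of them. Write $f_k,f_k',q_k$ for the values of $f,f',q$ at $s_k$, and put

$$\tau_k=\Big(\frac{4f_k}{n|f_k'|^2}\Big)^{1/3},\qquad\eta_k=\tfrac12|f_k'|\tau_k^2=\Big(\frac{f_k\tau_k}n\Big)^{1/2},$$

$$\delta_k=\frac{q_k}{m\tau_k},\qquad\ell_k=j_n\delta_k,\qquad\theta_k=\frac{f_k}{n^{1/2}|f_k'|\tau_k}.$$

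Uniformly in $k$,

$$\tau_k\asymp n^{-1/3},\qquad\eta_k\asymp n^{-2/3},\qquad\delta_k\asymp\bar\delta_n,\qquad\ell_k\asymp1,\qquad\theta_k\asymp n^{-1/6}.$$

Let $V_k^\delta$ be the process $V^\delta$ built from the two-sided Brownian motion

$$W_{n,k}(x)=(q_k/\tau_k)^{1/2}\{\tilde W_n(r_k+\tau_kx/q_k)-\tilde W_n(r_k)\}.$$

**Theorem 4.1** *Define*

$$D_{n,k}(\theta)=\int_0^{\ell_k}\left\{|V_k^{\delta_k}(c-\theta)-c|-|V_k^0(c-\theta)-c|\right\}dc,\qquad D_n(s)=\sum_k2\eta_kD_{n,k}(s\theta_k).$$

*Then*

$$\|\hat f_{n,m}-f\|_1-\|\hat f_n-f\|_1=D_n(\xi_n)+o_p(n^{-1/2}).$$

**Proof:** Fix $M\in\{m,\infty\}$. In block $k$, put $\delta=\delta_k$ if $M=m$ and $\delta=0$ if $M=\infty$. We work on $\Omega_n$. By Lemma 3.3(i) and monotonicity, we may also assume that $|V_k^\delta(c)|<(\log n)^2$ for all $k$ and all $c\in[-1,\ell_k+1]$.

Introduce local coordinates by

$$t=Q(r_k+\tau_kx/q_k),\qquad a=a_k(c)=f_k-|f_k'|\tau_kc,$$

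for $|x|\le(\log n)^2$ and $0\le c\le\ell_k$. Then $t\in\mathcal T_m$ exactly when $x\in\delta_k\mathbb Z$, and $t-s_k=\tau_kx+\tilde O(n^{-2/3})$. By (A3),

$$F(t)-F(s_k)-a(t-s_k)=\eta_k(2cx-x^2)+\tilde O(n^{-1}).$$

Integration by parts, the Lipschitz property of $\omega$ and the bound on the increments of $\tilde W_n$ give

$$n^{-1/2}\{W_n(F(t))-W_n(F(s_k))\}=\eta_kW_{n,k}(x)+\tilde O(n^{-1}).$$

Also $n^{-1/2}\xi_n\{F(t)-F(s_k)\}=2\eta_k\xi_n\theta_kx+\tilde O(n^{-1})$. Combining these with (4.2), we get

$$\eta_k^{-1}\{F_n(t)-F_n(s_k)-a_k(c)(t-s_k)\}=W_{n,k}(x)-x^2+2(c-\xi_n\theta_k)x+\tilde O(n^{-1/3}).\tag{4.4}$$

Let $\Lambda_1(c)$ be the maximum of the left side of (4.4) over $t\in\mathcal T_M$. Let $\Lambda_2(c)$ be the maximum of the right side, without the remainder, over $x\in\delta\mathbb Z$, which is read as $\mathbb R$ if $\delta=0$. Both maxima are attained in the window $|x|\le(\log n)^2$, the first by Lemma 4.1. Hence $\Lambda_1-\Lambda_2=\tilde O(n^{-1/3})$ on $[0,\ell_k]$.

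Both functions are convex, and almost everywhere

$$\Lambda_1'(c)=2\,\frac{U_M(a_k(c))-s_k}{\tau_k},\qquad\Lambda_2'(c)=2V_k^\delta(c-\xi_n\theta_k).$$

The number of linear pieces of $\Lambda_2$ is at most the number $N_k$ of values of $V_k^\delta$ in the window. So Lemma 4.2 yields

$$\int_0^{\ell_k}\left|\frac{U_M(a_k(c))-s_k}{\tau_k}-V_k^\delta(c-\xi_n\theta_k)\right|dc\le N_k\,\tilde O(n^{-1/3}).$$

Furthermore, $(g(a_k(c))-s_k)/\tau_k=c+O(n^{-1/3})$ and $a_k(\ell_k)=f(s_{k+1})+O(n^{-2/3})$. Using Lemma 4.1 for the mismatch at the endpoint, and $|f_k'|\tau_k^2=2\eta_k$, we obtain

$$\int_{f(s_{k+1})}^{f(s_k)}|U_M(a)-g(a)|\,da=2\eta_k\int_0^{\ell_k}|V_k^\delta(c-\xi_n\theta_k)-c|\,dc+(1+N_k)\,\tilde O(n^{-1}).$$

By Lemma 3.3(ii), $E\sum_k(1+N_k)=\tilde O(n^{1/3})$. The remainders therefore add up to $o_p(n^{-1/2})$.

The part of $[f(1),f(0)]$ not covered by the blocks has length $\tilde O(n^{-1/3})$. By Lemma 4.1, this part and the values of $a$ outside $[f(1),f(0)]$ together contribute $\tilde O(n^{-2/3})$ to (4.1). Subtracting the results for the two values of $M$ completes the proof. □

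## 5 Asymptotic normality

It remains to show that $D_n(\xi_n)$ is close to the constant

$$\bar D_n=\sum_k2\eta_k\ell_k\{E|Z_{\delta_k}|-E|Z|\},$$

and to evaluate that constant. The variable $\xi_n$ reflects the difference between Brownian bridge and Brownian motion, which is the subject of Corollary 3.3 in GHL. We deal with it by proving convergence uniformly in its value.

**Lemma 5.1** *For every $s_0>0$,*

$$\sup_{|s|\le s_0}n^{1/2}|D_n(s)-\bar D_n|\to0\quad\text{in probability}.$$

**Proof:** First fix $s$, and write $D_{n,k}$ for $D_{n,k}(s\theta_k)$. Since $\ell_k$ is a multiple of $\delta_k$, Lemma 3.3(iii) gives

$$ED_n(s)=\bar D_n+O\Big(\sum_k\eta_k\theta_k^2\Big)=\bar D_n+O(n^{-2/3}).$$

Next, $|D_{n,k}|\le\int_{-1}^C|V_k^{\delta_k}(c)-V_k^0(c)|\,dc$. As $\delta\downarrow0$, the integral $\int_{-1}^C|V^\delta-V|\,dc$ tends to zero almost surely, and by Lemma 3.3(i) its moments stay bounded. Hence

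$$e_n=\max_kED_{n,k}^2\to0 .$$

For $r\ge1$, let $D_{n,k}^{(r)}$ be defined as $D_{n,k}$, but with both maxima restricted to $|x|\le r$. By Lemma 3.3(i) and monotonicity,

$$E\big(D_{n,k}-D_{n,k}^{(r)}\big)^2\le Ce^{-c_1r^3}.$$

The variable $D_{n,k}^{(r)}$ depends only on the increments of $\tilde W_n$ within distance $Crn^{-1/3}$ of $r_k$. So $D_{n,k}^{(r)}$ and $D_{n,l}^{(r)}$ are independent if $r$ is a small enough multiple of $|k-l|$. It follows that

$$|\operatorname{cov}(D_{n,k},D_{n,l})|\le\min\big(e_n,\,Ce^{-c_1|k-l|^3}\big).$$

By dominated convergence,

$$\operatorname{var}D_n(s)\le Cn^{1/3}n^{-4/3}\sum_{j\ge0}\min\big(e_n,\,Ce^{-c_1j^3}\big)=o(n^{-1}).$$

This proves convergence for fixed $s$.

Since $V_k^\delta$ is monotone, we have for $|\theta|,|\theta'|\le1$,

$$|D_{n,k}(\theta)-D_{n,k}(\theta')|\le|\theta-\theta'|\sum_{\delta\in\{0,\delta_k\}}\{V_k^\delta(\ell_k+1)-V_k^\delta(-1)\}.$$

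The Lipschitz constant of $s\mapsto n^{1/2}D_n(s)$ on $[-s_0,s_0]$ therefore has expectation at most $Cn^{1/2}\sum_k\eta_k\theta_k=O(1)$. Convergence on finite nets now gives uniform convergence. □

**Proof of Theorem 1.1:** The sequence $\xi_n$ is tight. By Theorem 4.1 and Lemma 5.1, the left side of (1.2) therefore equals $\bar D_n+o_p(n^{-1/2})$. By (1.3),

$$\bar D_n=(1+\rho_n)\,\kappa E|Z|\sum_k2\eta_k\ell_k\delta_k^{3/2},$$

where $\rho_n$ is nonrandom and of the stated order. From the definitions,

$$2\eta_k\ell_k\delta_k^{3/2}=2^{-1/3}n^{1/6}m^{-3/2}\,|f_k'|^{4/3}f_k^{-1/6}q_k^{3/2}\,\tau_k\ell_k,$$

and $\tau_k\ell_k=s_{k+1}-s_k+O(n^{-2/3})$. So we have a Riemann sum of a Lipschitz function, and

$$\bar D_n=Kn^{1/6}m^{-3/2}(1+\rho_n)+\tilde O(n^{-2/3}).$$

This proves (1.2). Together with (1.1) it gives

$$S_n-K(n^{4/9}/m)^{3/2}(1+\rho_n)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

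Since $K>0$ and $\rho_n\to0$, statements (i) and (ii) follow. For (iii), note that $(n^{4/9}/m)^{3/2}\rho_n=O(nm^{-5/2}(\log m)^C)\to0$. □

**Remark 5.1** The formula for $K$ shows where the cells should be placed. Since $\int_0^1q^{-1}\,dt=1$, Hölder's inequality gives

$$\int_0^1|f'|^{4/3}f^{-1/6}q^{3/2}\,dt\ge\Big(\int_0^1|f'|^{8/15}f^{-1/15}\,dt\Big)^{5/2}.$$

Equality holds when the cell width $q$ is proportional to $f^{1/15}|f'|^{-8/15}$, and this choice satisfies (A4). Thus the spacing affects the constant, but no partition satisfying (A4) changes the exponent $4/9$.

**Remark 5.2** Theorem 1.1 makes no claim for $m=O(n^{1/3})$. By (1.3), $E|Z_\delta|>E|Z|$ for all sufficiently small $\delta$. We do not know whether this inequality holds for every $\delta>0$.
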